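# Near-Optimal Proportionality in the Multi-Secretary Problem with Cardinal Ballots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online election of $k$ candidates who arrive in uniformly random order and are evaluated by voters with additive utilities. Papasotiropoulos and Pishbin guarantee Extended Justified Representation (EJR) up to $p$ candidates with probability $e^{-(k-p)}$, in the limit of many candidates and provided that each voter values at most one candidate. We give a randomized polynomial-time rule that, for arbitrary nonnegative utilities and any numbers of voters and candidates, satisfies EJR up to $O(\sqrt k\log^3 k)$ candidates with probability at least $1-1/k$. This is optimal up to the logarithmic factor: for $p=o(\sqrt k)$, the worst-case success probability of every online rule tends to zero.

## 1 Introduction

In the *secretary problem*, applicants appear in random order, and each must be hired or turned away on the spot [Dynkin, 1963]. With $k$ positions and one decision maker, the optimal loss is a $\Theta(1/\sqrt k)$ fraction of the best total value [Kleinberg, 2005]. Papasotiropoulos and Pishbin [2025] replace the decision maker with an electorate casting cardinal ballots, and ask that the committee represent it proportionally.

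**Example 1.** *A university fills $k$ positions, and every board member scores every applicant. The scientists form half of the board. Give each applicant the lowest score that any scientist gave them. EJR requires that some scientist value the committee at least as much as the total of the best $\lfloor k/2\rfloor$ such scores. The same requirement applies to every other subset of the board, in proportion to its size. EJR up to $p$ candidates allows the chosen member to add $p$ applicants before making the comparison.*

Two lines of work are closest to ours. The first concerns *online committee elections*. For approval ballots in adversarial order, Do et al. [2022] show that EJR can be achieved if group sizes are inflated by a logarithmic factor. For cardinal ballots, Papasotiropoulos and Pishbin [2025, Theorem 2] show that even EJR up to $k-1$ candidates cannot be guaranteed with certainty. They therefore turn to random order. Their Theorem 6 states that the Online Method of Equal Shares satisfies EJR up to $p$ candidates with probability $e^{-(k-p)}$ as the number of candidates tends to infinity. It assumes *single-approval* ballots, in which each voter gives positive utility to at most one candidate. They leave stronger analyses open, and we know of no later improvement.

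The second line concerns *online allocation of public goods*. Banerjee et al. [2023] obtain logarithmic approximations of proportional fairness using predictions. Onyeze et al. [2025] obtain a logarithmic approximation of the core under i.i.d. values. These guarantees are multiplicative, whereas we seek a small additive number of candidates.

**Contributions.** We determine, up to logarithmic factors, the smallest $p$ for which EJR up to $p$ candidates can be achieved with high probability in random order.

- For arbitrary cardinal ballots, one randomized polynomial-time rule succeeds with probability at least $1-\delta$ whenever $p\ge K\sqrt k\,\ln^2k\,\ln(k/\delta)$, where $K$ is an absolute constant (Theorem 1). By comparison, $e^{-(k-p)}$ is at most $1/e$ for all $p<k$, and is exponentially small for $p\le k/2$.
- For $1\le p\le\sqrt k$, every rule has worst-case success probability $O((p/\sqrt k)^{1/3})$, already with one voter (Theorem 2).
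- On single-approval ballots, exact EJR can be achieved with certainty (Proposition 1).

Our rule combines several known ideas. Personalized payments come from Lindahl equilibria [Kroer and Peters, 2025], and adaptive thresholds from pacing and online packing [Agrawal and Devanur, 2015; Gao et al., 2021]. We use the multiplicative update of Cesa-Bianchi et al. [2007], and choose thresholds that keep a potential from growing, as in defensive forecasting [Vovk et al., 2005]. Our concentration argument combines chaining with a change of measure [Audibert and Bousquet, 2007], in martingale form [Bercu and Touati, 2008; Seldin et al., 2012].

Two further ingredients are specific to this problem. We monitor the spending of *pairs* of voters, which keeps the error at $\sqrt k$ even when a few voters pay for a candidate. We also reveal the arrival order through queries that receive only $O(k)$ positive answers, which removes any dependence on the number of candidates.

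## 2 Preliminaries

An *election* consists of a set $C$ of $m$ candidates, a set $V$ of $n$ voters, a committee size $2\le k<m$, and utilities $u_i:C\to\mathbb R_{\ge0}$. Functions on candidates extend additively to sets. A committee is *feasible* if it has at most $k$ members.

An *online rule* knows $n$, $m$ and $k$. When a candidate arrives, the rule learns every voter's utility for that candidate and irrevocably hires or rejects them. The election is fixed in advance, and the arrival order is uniformly random. For running times, utilities are rationals written in binary.

We use EJR [Aziz et al., 2017] in its cardinal form [Peters et al., 2021], with the relaxation of Papasotiropoulos and Pishbin [2025].

**Definition 1.** Let $T\subseteq C$ and $\alpha:T\to\mathbb R_{\ge0}$. A nonempty group $S\subseteq V$ is *$(\alpha,T)$-cohesive* if $|S|/n\ge|T|/k$ and $u_i(c)\ge\alpha(c)$ for all $i\in S$ and $c\in T$. A committee $W$ satisfies *EJR up to $p$ candidates* if for each such group there are $i\in S$ and $X\subseteq C$ with $|X|\le p$ and $u_i(W\cup X)\ge\alpha(T)$. The case $p=0$ is *EJR*.

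We set $\alpha(c)=0$ outside $T$ and write $x_+=\max(x,0)$. All constants hidden in $O(\cdot)$ are absolute.

## 3 Proportional Selection with Certainty

We first settle the domain covered by the earlier guarantee.

**Proposition 1.** *On single-approval ballots, hiring exactly the candidates with at least $n/k$ supporters is feasible and satisfies EJR, in every arrival order.*

*Proof.* Different candidates have disjoint sets of supporters, so at most $k$ are hired. If $S$ is $(\alpha,T)$-cohesive and $\alpha(T)>0$, exactly one $c\in T$ has $\alpha(c)>0$. This candidate has at least $|S|\ge n/k$ supporters and is hired. ∎

The remaining difficulty therefore lies with voters who value many candidates.

## 4 Proportional Selection with Risk

### 4.1 The Paired Pacing Rule

For $k<100$ the rule may hire arbitrarily. Otherwise, set
$$\varepsilon=\frac1{\lceil\sqrt k\rceil},\qquad R=\varepsilon^{-3},\qquad b=\frac{(1-4\varepsilon)k-2/\varepsilon}{R}.$$
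Then $0<b\le\varepsilon$, $\varepsilon k\le\sqrt k\le1/\varepsilon$, and $bR\ge k-6/\varepsilon$.

The rule draws $m$ independent uniform times from $[0,R)$ and assigns them to the arrivals in increasing order. The candidates' times are then independent and uniform. *Slot* $t\in\{1,\dots,R\}$ is the interval $[t-1,t)$. Only the slots, and not the exact times, need to be sampled.

**Exploration phase.** Nobody is hired in the first $\varepsilon R$ slots, whose candidates we call *explored*. The rule draws $1/\varepsilon$ voters, the *scouts*, independently and uniformly. Each scout records her utilities for her $4/\varepsilon$ best explored candidates, or for all of them if there are fewer. The set of *levels* is
$$\mathcal A=\{1\}\cup\{2^{1-g}x:\ x>0\text{ is recorded},\ g=0,1,\dots,\lceil2\log_2k\rceil\}.$$
Thus $|\mathcal A|=O(k\ln k)$. Put $U=\varepsilon^{-2}\max\mathcal A$ and $\hat u_i(c)=\min(u_i(c),U)$.

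**Selection phase.** In each slot, voter $i$ has a threshold $r_i>0$, roughly the utility she demands per unit of payment. A seat costs an average payment of about one, and $b$ is the intended pace per slot. Define
$$G(x)=\begin{cases}x,&0\le x\le\frac12,\\[2pt]1-\frac1{4x},&x\ge\frac12,\end{cases}\qquad h_A(r,r')=\frac r{r+r'}\,G\Big(\frac{r+r'}{2A}\Big).$$
The function $G$ is increasing, concave, differentiable and $1$-Lipschitz, with values in $[0,1)$. The ratio $G(x)/x$ is nonincreasing and at most one. For $x>0$,
$$G(x)=\max_{0\le\xi\le1/2}\big(2\xi-\xi^2/x\big),\tag{1}$$
with the maximum attained at $\xi=\min(x,1/2)$.

The rule keeps a weight $w_0$, which grows when hiring is ahead of pace. It also keeps symmetric weights $w_{ijA}$ for $i,j\in V$ and $A\in\mathcal A$, which grow when $i$ and $j$ underspend. Initially $w_0=1$ and $w_{ijA}=1/|\mathcal A|$. Each slot of the selection phase has four steps.

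1. **Set thresholds.** Writing $\lambda_i=\frac2n\sum_{j,A}w_{ijA}h_A(r_i,r_j)$, choose thresholds such that, for every $i$,
$$\lambda_i\le w_0,\qquad\text{and}\qquad\lambda_i\ge(1-\varepsilon)w_0\ \text{ if }r_i<U/\varepsilon.\tag{2}$$
2. **Hire.** Call $c\in C$ *acceptable* if $\frac1n\sum_i\frac{\hat u_i(c)}{r_i+\varepsilon\hat u_i(c)}>1$. Hire the first acceptable candidate arriving in the slot and reject all others. A selection slot without a hire is *idle*.
3. **Pay.** In an idle slot, set $x=0$ and all $\pi_i=0$. If $c$ is hired, set $x=1$ and
$$\pi_i=\frac{\hat u_i(c)}{Zr_i+\varepsilon\hat u_i(c)},$$
where $Z$ is the least of $1,1+\varepsilon,(1+\varepsilon)^2,\dots$ for which $\frac1n\sum_i\pi_i\le1$. This average is then at least $1-\varepsilon$.
4. **Update.** Multiply $w_0$ by $1+\frac\varepsilon2\big((1-3\varepsilon)x-b\big)$, and each $w_{ijA}$ by
$$1+\tfrac\varepsilon2\big(h_A(r_i,r_j)(b-\pi_i)+h_A(r_j,r_i)(b-\pi_j)\big).$$

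Let $W$ be the resulting committee. To fill exactly $k$ seats, one can hire all remaining candidates once their number equals the number of vacancies. This produces a superset of $W$ and preserves our guarantee.

**Theorem 1.** *There is an absolute constant $K$ with the following property. For every election, the Paired Pacing Rule runs in polynomial time and always returns a feasible committee. For every $\delta\in(0,1)$ and every integer*
$$p\ge K\sqrt k\,\ln^2k\,\ln(k/\delta),$$
*this committee satisfies EJR up to $p$ candidates with probability at least $1-\delta$. The probability is over the uniformly random arrival order and the rule's own choices.*

The rule depends on neither $p$ nor $\delta$. Write $\Lambda=\ln(k/\delta)$. The proportionality claim is trivial for $p\ge k$, so we assume $p<k$. For large $K$, this implies $k\ge100$, $\Lambda\le\sqrt k$ and $p\ge\sqrt k$. Below, sums over $t$ range over selection slots.

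### 4.2 Feasibility and Spending

The first lemma holds for every arrival order.

**Lemma 1.** *The rule runs in polynomial time and $|W|\le k$. Moreover, let $A\in\mathcal A$ and $|S|\ge n/k$. If $\mathbb E_S$ averages over independent uniform $i,j\in S$, then*
$$\sum_t\mathbb E_S\Big[b\,G\Big(\frac{r_i+r_j}{2A}\Big)-2h_A(r_i,r_j)\,\pi_i(1+\varepsilon\pi_i)\Big]\le O(\sqrt k\ln k),$$
*where thresholds and payments are those of slot $t$.*

*Proof.* Since $0\le\pi_i\le1/\varepsilon$ and $h_A(r,r')+h_A(r',r)\le1$, all update factors lie in $[1/2,2]$.

To achieve (2), start every threshold at the largest integer power of two not exceeding $w_0\min\mathcal A/\sum_{i,j,A}w_{ijA}$. Then $\lambda_i\le w_0$ for all $i$. While some voter violates the second condition, multiply her threshold by $1+\varepsilon$. Because $G(x)/x$ is nonincreasing, this multiplies her $\lambda_i$ by at most $1+\varepsilon$ and increases no other $\lambda_j$. The first condition is therefore preserved.

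The starting value is at least $4^{-R}\min\mathcal A/(2n^2)$, so there are polynomially many steps, both here and in finding $Z$. Thresholds and payments have polynomial bit length. So do the weights, each of which is updated at most $R$ times.

Consider the potential $\Phi=w_0+n^{-2}\sum_{i,j,A}w_{ijA}$, which starts at $2$. In one slot it changes by
$$\frac\varepsilon2\Big[w_0\big((1-3\varepsilon)x-b\big)+\frac1n\sum_i\lambda_i(b-\pi_i)\Big].$$
Voters with $r_i\ge U/\varepsilon$ pay at most $\varepsilon$. Hence (2) gives $\frac1n\sum_i\lambda_i\pi_i\ge(1-\varepsilon)(1-2\varepsilon)w_0x\ge(1-3\varepsilon)w_0x$. As $\lambda_i\le w_0$, the change is nonpositive, and $\Phi\le2$ throughout.

We use $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, together with $\varepsilon b^2R\le1$. Applied to the final inequality $w_0\le2$, these give
$$(1-3\varepsilon)|W|-bR-\tfrac\varepsilon2|W|-\tfrac12\le\frac{2\ln2}\varepsilon.$$
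Thus $(1-4\varepsilon)|W|\le bR+2/\varepsilon=(1-4\varepsilon)k$, which proves feasibility.

Finally, fix $i,j,A$ and put $P=h_A(r_i,r_j)\pi_i+h_A(r_j,r_i)\pi_j$. The same estimate gives, for the final weight,
$$\sum_t\Big[b\,G\Big(\frac{r_i+r_j}{2A}\Big)-P-\frac\varepsilon2P^2\Big]\le\frac2\varepsilon\ln\big(|\mathcal A|w_{ijA}\big)+\frac12.$$
By Cauchy–Schwarz, $P^2\le h_A(r_i,r_j)\pi_i^2+h_A(r_j,r_i)\pi_j^2$. Also $\mathbb E_Sw_{ijA}\le2k^2$, since $\Phi\le2$. Averaging over $i,j\in S$ and applying Jensen's inequality completes the proof. ∎

### 4.3 From Payments to Utilities

Fix an integer $\ell\in[\varepsilon k,k]$, a group $S$ with $|S|\ge\ell n/k$, and a level $A\in\mathcal A$. Normalize as follows:
$$s=\frac\ell k,\quad a=\frac As,\quad\eta=\frac\varepsilon s\le1,\quad v_i(c)=\frac{\hat u_i(c)}a,\quad\rho_i=\frac{r_i}A,\quad\sigma=\frac{\rho_i+\rho_j}2.$$
Note that $U/a\ge1/\varepsilon$. For slot $t$, define
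$$\gamma_t=\mathbb E_S\,G(\sigma),\qquad\Gamma_t=2s\,\mathbb E_S\big[h_A(r_i,r_j)\pi_i(1+\varepsilon\pi_i)\big].$$
Lemma 1 gives
$$\sum_t\Gamma_t\ge sb\sum_t\gamma_t-O(\sqrt k\ln k).\tag{3}$$

The lowest utility in $S$ for a candidate cannot be estimated from a few voters. We replace it with a value that can:
$$\beta(c)=\max_{0\le z\le1/\varepsilon}\Big\{G(z)-2\,\mathbb E_S\min\Big(\Big(z-\frac{\min(u_i(c),u_j(c))}a\Big)_+,\,1\Big)\Big\}\in[0,1].$$
Since $U/a\ge1/\varepsilon$, replacing $u$ by $\hat u$ does not change $\beta$. The *surplus* of $c$ in slot $t$ is
$$H_t(c)=\big(\beta(c)-\gamma_t-5\eta\big)_+.$$

**Lemma 2.** *(a) If $c$ is not acceptable in slot $t$, then $H_t(c)=0$.*

*(b) If $c$ is hired in slot $t$ and $0\le\theta\le\min_{i\in S}v_i(c)$, then*
$$\Gamma_t+H_t(c)\le\mathbb E_Sv_i(c)-\theta+G(\theta)+4\eta\,\mathbf 1[\theta>0].$$

*Proof.* Write $v_i=v_i(c)$ and $y_i=v_i/(Z\rho_i+\eta v_i)$, taking $Z=1$ in part (a). In part (b), $y_i=s\pi_i$. In both parts, $\mathbb E_Sy_i\le1$, because $|S|\ge sn$.

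For $z\ge0$, define the following functions of the pair $(i,j)$:
$$\nu=\frac{\min(v_i,v_j,z)}Z,\qquad d=\min(z-Z\nu,\,1),\qquad q=\frac\nu{\sigma+\eta\nu}.$$
Then $\beta(c)\le\sup_{z\ge0}\{G(z)-2\mathbb E_Sd\}$. We have $y_i\ge\nu/(\rho_i+\eta\nu)$, and likewise for $j$. Convexity in the threshold gives $q\le(y_i+y_j)/2$. Since $\sigma\ge\max(\rho_i,\rho_j)/2$, we also have $q\le2\min(y_i,y_j)$, and hence $q^2\le4y_iy_j$. By independence of $i$ and $j$,
$$\mathbb E_Sq\le1,\qquad\mathbb E_Sq^2\le4.\tag{4}$$
The second bound is the reason for monitoring pairs.

*Part (a).* Let $z>0$ and $\kappa=\min(z,1/2)$. Concavity gives
$$G(\sigma)\ge(1-\eta q)\,G(\sigma+\eta\nu)\ge G(\sigma+\eta\nu)-\eta q.$$
Applying (1) with $\xi=\kappa\sqrt{\nu/z}\ge\kappa\nu/z$ gives
$$G(\sigma+\eta\nu)\ge\frac{2\kappa\nu}z-\frac{\kappa^2q}z\ge2\kappa-2d-\frac{\kappa^2q}z.$$
Averaging and using (4), we obtain $\gamma_t\ge G(z)-2\mathbb E_Sd-\eta$. This also holds for $z=0$, so $H_t(c)=0$.

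*Part (b).* For $y=v/(\rho+\eta v)$, put
$$f(\rho,v)=\rho y(1+\eta y)=v-\frac{\eta^2v^3}{(\rho+\eta v)^2}.$$
Then
$$\Gamma_t=\mathbb E_S\Big[\frac{G(\sigma)}\sigma\cdot\frac{f(\rho_i,v_i/Z)+f(\rho_j,v_j/Z)}2\Big].$$
The function $f$ is concave in $\rho$, and $f(\rho,v)-v$ is nonincreasing in $v$. The second fraction is therefore at most $f(\sigma,\nu)+\frac{v_i+v_j}{2Z}-\nu$. Using $G(\sigma)\le\min(\sigma,1)$ and $Z\ge1$, we get
$$\Gamma_t\le\mathbb E_S[v_i-Z\nu]+\mathbb E_S[G(\sigma)q]+\eta\,\mathbb E_Sq^2.\tag{5}$$

First take $z=\theta$, so that $Z\nu=\theta$. If $\theta=0$, then $q=0$. Otherwise, $\sigma q\le\theta$, and the tangent to $G$ at $\theta$ gives
$$G(\sigma)q\le\big(G(\theta)-\theta G'(\theta)\big)q+\theta G'(\theta).$$
The coefficient of $q$ is nonnegative, so $\mathbb E_S[G(\sigma)q]\le G(\theta)$. With (4) and (5), this proves (b) when $H_t(c)=0$.

Now take any $z\ge\theta$. We claim that
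$$\big(G(\sigma)-G(z/Z)\big)(q-1)\le d+\eta.$$
If $\sigma\ge z/Z$, then $q\le1$. So the product can be positive only if $\sigma<z/Z$ and $q<1$. In that case $\sigma>(1-\eta)\nu$, so $G(\sigma)\ge G(\nu)-\eta$. The product is then at most $G(z/Z)-G(\nu)+\eta\le d+\eta$, as claimed.

By (4), it follows that $\mathbb E_S[G(\sigma)q]\le\gamma_t+\mathbb E_Sd+\eta$. Moreover, $Z\nu\ge\theta$, so
$$Z\nu-\theta\ge G(Z\nu)-G(\theta)\ge G(z)-d-G(\theta).$$
Substituting into (5) yields
$$\Gamma_t+\big(G(z)-2\mathbb E_Sd-\gamma_t-5\eta\big)\le\mathbb E_Sv_i-\theta+G(\theta).$$
For $z\le\theta$ we have $d=0$, so smaller values of $z$ do not increase the bracket. Taking the supremum over $z$ proves (b) when $H_t(c)>0$. ∎

### 4.4 All Groups at Once

We next show that the hired candidates collect nearly the surplus available in an average idle slot. This must hold for all groups simultaneously, although the thresholds depend on earlier arrivals.

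For each voter, fix an ordering of $C$ by decreasing utility. Her first $\min(m,2k)$ candidates are her *favorites*. Let $\mathcal A^*$ contain the positive numbers $2^{1-g}u_i(c)$, where $i$ is a scout, $c$ is a favorite of $i$, and $0\le g\le\lceil2\log_2k\rceil$. This set has size polynomial in $k$ and does not depend on the arrival order. Write $c_t$ for the candidate hired in slot $t$, if any.

**Lemma 3.** *With probability at least $1-\delta/2$, for all $\ell$ and $S$ as in Section 4.3 and all $A\in\mathcal A\cap\mathcal A^*$,*
$$\sum_{t\text{ not idle}}H_t(c_t)\ge\frac1R\sum_{t\text{ idle}}\sum_{c\in C}H_t(c)-O(\sqrt k\,\Lambda\ln^2k).$$

*Proof.* **Queries.** Condition on the scouts and on the fractional parts of the candidates' times. The slots remain independent and uniform. We reveal information about them through yes/no queries.

For each scout, go down her ordering and ask whether each candidate is explored, without repeating queries. Stop when $4/\varepsilon$ explored candidates have been encountered in her ordering, or when it ends. The answers determine $\mathcal A$.

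In each selection slot $t$, consider the acceptable candidates that have not yet received a positive answer. In increasing order of fractional parts, ask whether each arrives in slot $t$, and stop at the first yes. These queries reproduce the run of the rule. They receive at most $4/\varepsilon^2+k=O(k)$ positive answers in total.

Let $Y_\tau\in\{0,1\}$ be the answer to query $\tau$, and $\phi_\tau$ its conditional mean given the earlier answers. Put $Q=\sum_\tau(Y_\tau+\phi_\tau)$. The conditional mean of $e^{-Y_\tau}$ is at most $e^{-\phi_\tau/2}$. By Markov's inequality, with probability at least $1-\delta/4$ we have $\sum\phi_\tau\le2\sum Y_\tau+2\ln(4/\delta)$. On this event, $Q=O(k)$.

**A uniform martingale bound.** For each distribution $P$ on $V^2$, let $F_\tau(P)\in[0,1]$ be determined before query $\tau$ is answered. Suppose that, for every history and every $P$, the empirical distribution $P_N$ of $N$ independent draws from $P$ satisfies
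$$\mathbb E\big(F_\tau(P_N)-F_\tau(P)\big)^2\le9/N.\tag{6}$$
Let $P_S$ be uniform on $S^2$. We claim that, with probability at least $1-\delta'$, all $S$ with $|S|\ge n/k$ satisfy
$$\Big|\sum_\tau F_\tau(P_S)(Y_\tau-\phi_\tau)\Big|\le O(\ln k)\Big(\sqrt k\ln\frac k{\delta'}+\frac Q{\sqrt k}\Big).\tag{7}$$

Take $N\in\{1,2,4,\dots,2^{\lceil\log_2k\rceil}\}$ and $\omega\in(V^2)^N$. Let $D_\tau(\omega)$ be $F_\tau$ at the empirical distribution of $\omega$, minus $F_\tau$ at that of its first half. Omit the second term when $N=1$. By (6), $\mathbb E_{\omega\sim P_S^N}D_\tau(\omega)^2\le64/N$. For $\xi=\pm\varepsilon N$, put
$$L(\omega)=\sum_\tau\big[\xi D_\tau(\omega)(Y_\tau-\phi_\tau)-\xi^2D_\tau(\omega)^2(Y_\tau+\phi_\tau)\big].$$

For every real $\zeta$ we have $e^{\zeta-\zeta^2/2}\le1+\zeta+\zeta^2/2$. Apply this with $\zeta=\xi D_\tau(\omega)(Y_\tau-\phi_\tau)$. This variable has conditional mean zero and conditional variance at most $\xi^2D_\tau(\omega)^2\phi_\tau$. Also $(Y_\tau-\phi_\tau)^2\le Y_\tau+\phi_\tau$. Thus the exponential of each summand of $L(\omega)$ has conditional mean at most one, and $\mathbb Ee^{L(\omega)}\le1$ for every fixed $\omega$.

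By Markov's inequality and a union bound, with probability at least $1-\delta'$, the uniform average of $e^{L(\omega)}$ over $\omega$ is $O(\ln k)/\delta'$ for all $N$ and both signs. The density of $P_S^N$ with respect to the uniform distribution is at most $k^{2N}$. Jensen's inequality therefore gives, for all $S$ at once,
$$\mathbb E_{\omega\sim P_S^N}L(\omega)\le2N\ln k+O(\ln(k/\delta')).$$
Dividing by $\varepsilon N$ and using both signs, we obtain
$$\Big|\sum_\tau\mathbb E_{\omega\sim P_S^N}[D_\tau(\omega)]\,(Y_\tau-\phi_\tau)\Big|\le O\big(\sqrt k\ln(k/\delta')\big)+64\varepsilon Q.$$
Sum over $N$. The expectations telescope to a number within $3/\sqrt k$ of $F_\tau(P_S)$, by (6). This proves (7).

**Applying the bound.** Fix $\ell$ and $A\in\mathcal A^*$. Extend the formulas for $\beta$, $\gamma_t$ and $H_t$ to any distribution $P$ by replacing $\mathbb E_S$ with $\mathbb E_P$.

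We have $\min((z-x)_+,1)=\int_{z-1}^z\mathbf 1[x<y]\,dy$. Hence $\beta(c)$ changes by at most twice the maximum change in the distribution function of $\min(u_i(c),u_j(c))$. By the Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990], an empirical distribution function from $N$ independent samples has maximum error above $x$ with probability at most $2e^{-2Nx^2}$. Its mean squared maximum error is thus at most $1/N$. The empirical version of $\gamma_t$ has variance at most $1/(4N)$. Both of the following families therefore satisfy (6).

- **First family.** For a query about $c$ in selection slot $t$, let $F_\tau=H_t(c)$. For exploration queries, let $F_\tau=0$.
- **Second family.** Fix a selection slot $t$ and $\theta\in\{0,\varepsilon,2\varepsilon,\dots,1\}$. For a query about $c$ made before slot $t$, let $R_\tau$ count the slots that would remain possible for $c$ after a negative answer. Then $R_\tau\ge R-t+1$. Let $F_\tau=\frac{R-t+1}{R_\tau}(\beta(c)-\theta)_+$. For later queries, let $F_\tau=0$.

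The number of choices of $\ell,A,t,\theta$ is polynomial in $k$. A union bound shows that, with probability at least $1-\delta/2$, we have $Q=O(k)$ and all corresponding sums in (7) are at most $\Delta_0=O(\sqrt k\,\Lambda\ln k)$. Assume this event, and let $A\in\mathcal A\cap\mathcal A^*$.

Give candidate $c$ a *mass* of zero once it has received a positive answer. Until then, its mass is $R$ divided by the number of slots still possible for it. Let $M_t(c)$ be its mass at the start of slot $t$. Masses start at one, and a query about $c$ before slot $t$ changes its mass by exactly $-\frac R{R_\tau}(Y_\tau-\phi_\tau)$.

Apply the second family with $\theta$ as close as possible to $\gamma_t+5\eta$. Rounding costs at most $\varepsilon Q$, and if $\gamma_t+5\eta>1$ all surpluses vanish. We get
$$\Big|\sum_c(M_t(c)-1)H_t(c)\Big|\le\frac R{R-t+1}(\Delta_0+\varepsilon Q).\tag{8}$$

In an idle slot, every acceptable candidate of positive mass is queried, with $\phi_\tau=M_t(c)/R$. By Lemma 2(a), every other candidate has $M_t(c)H_t(c)=0$. The first family thus gives
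$$\sum_{t\text{ not idle}}H_t(c_t)\ge\frac1R\sum_{t\text{ idle}}\sum_cM_t(c)H_t(c)-\Delta_0.$$
Combining this with (8) and $\sum_t1/(R-t+1)=O(\ln k)$ proves the lemma. ∎

We can now bound the average satisfaction of a cohesive group.

**Lemma 4.** *There is $\Delta=O(\sqrt k\,\Lambda\ln^2k)$ such that the following holds on the event of Lemma 3. Let $S$ be $(\alpha,T)$-cohesive with $\ell=|T|\ge\varepsilon k$. Let $A\in\mathcal A\cap\mathcal A^*$ and $a=Ak/\ell$. Then*
$$\mathbb E_Su_i(W)\ge\alpha(T\cap W)+\sum_{c\in T\setminus W}\min\big(\alpha(c),a/2\big)-\Delta a.$$

*Proof.* Put $\theta_c=\min(\alpha(c),U)/a$. For $i\in S$, we have $0\le v_i(c)-\theta_c\le(u_i(c)-\alpha(c))/a$. Summing Lemma 2(b) over the hires gives
$$\frac{\mathbb E_Su_i(W)-\alpha(T\cap W)}a+\sum_{c\in T\cap W}G(\theta_c)+4\eta\ell\ge\sum_t\Gamma_t+\sum_{t\text{ not idle}}H_t(c_t).$$

For $c\in T$, taking $z=\min(\theta_c,1/\varepsilon)$ shows that $\beta(c)\ge G(\theta_c)-\varepsilon$. Hence $H_t(c)\ge G(\theta_c)-\gamma_t-6\eta$. By (3) and Lemma 3, the right-hand side above is at least
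$$sb\sum_t\gamma_t+\frac1R\sum_{t\text{ idle}}\Big(\sum_{c\in T}G(\theta_c)-\ell\gamma_t-6\eta\ell\Big)-O(\sqrt k\,\Lambda\ln^2k).$$

At least $R-\varepsilon R-k\ge(1-2\varepsilon)R$ slots are idle. Also $sbR\ge\ell-6/\varepsilon$, $0\le\gamma_t\le1$ and $\eta\ell=\varepsilon k\le\sqrt k$. The expression is therefore at least $\sum_{c\in T}G(\theta_c)-O(\sqrt k\,\Lambda\ln^2k)$. Cancel the terms of $T\cap W$ and use $G(\theta_c)\ge\min(\alpha(c)/a,1/2)$. ∎

### 4.5 Choosing the Level

It remains to find a level at which $p$ extra candidates cover the error $\Delta a$. Put $p'=\lfloor p/2\rfloor$. An interval *suits* a voter if it contains her utilities for $p'$ consecutive favorites.

**Lemma 5.** *With probability at least $1-\delta/2$, every interval that suits at least $np/k$ voters contains a value recorded by a scout for one of her favorites.*

*Proof.* Call a voter *good* if every $p'$ consecutive favorites of hers include an explored candidate, and at most $4/\varepsilon$ of her favorites are explored. A good scout records all her explored favorites.

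Candidates are explored independently with probability $\varepsilon$. By a union bound and Chernoff's inequality, a voter is not good with probability at most
$$2ke^{-\varepsilon p'}+e^{-2/(3\varepsilon)}\le3ke^{-\varepsilon p'}.$$
By Markov's inequality, at most $np/(2k)$ voters are not good, except with probability $6k^2e^{-\varepsilon p'}$. Fix an explored set with this property.

Make one entry for each good voter and each of her explored favorites. Sort these at most $4n/\varepsilon$ entries by utility. Cut the list greedily into consecutive blocks, closing a block when it contains $n_0=\lceil np/(8k)\rceil$ distinct voters. There are at most $32k/(\varepsilon p)\le32k$ complete blocks and at most one incomplete block. A given complete block contains no scout with probability at most $(1-p/(8k))^{1/\varepsilon}\le e^{-\varepsilon p/8}$.

An interval as in the statement contains entries of at least $np/(2k)$ distinct voters. If $n_0=1$, each entry is a complete block. Otherwise $2n_0<np/(2k)$, so these entries meet at least three blocks and include a complete one.

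The total failure probability is at most $6k^2e^{-\varepsilon p'}+32ke^{-\varepsilon p/8}$. This is at most $\delta/2$ for large $K$. ∎

*Proof of Theorem 1.* Lemma 1 gives feasibility and the running time. With probability at least $1-\delta$, the events of Lemmas 3 and 5 both hold. Assume that they do, and suppose that an $(\alpha,T)$-cohesive group $S$ witnesses a violation.

List the values $\alpha(c)$ for $c\in T\setminus W$ as $\alpha_1\ge\alpha_2\ge\cdots$. There are more than $p$ of them and $\alpha_p>0$, since otherwise adding the first $p$ candidates would remove the violation. In particular, $\ell=|T|>p\ge\varepsilon k$ and $|S|>np/k$.

For all $i\in S$ and $c\in C$, we have
$$u_i(c)<\alpha(c)+k\alpha_p.\tag{9}$$
Otherwise, voter $i$ could add $c$ and the first $p-1$ candidates of $T\setminus W$. The members of $T$ still missing have total $\alpha$-value at most $k\alpha_p$, so her utility would reach $\alpha(T)$.

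Consider the interval $I=[\alpha_p,\ \alpha_{p'}+k\alpha_p]$. By (9), each $i\in S$ has utility in $I$ for the candidates in positions $p',\dots,p$ of our list. Again by (9), every candidate that she values above $I$ belongs to $T$, so there are at most $k$ such candidates. Thus $I$ suits every voter in $S$.

By Lemma 5, some scout records a value $x\in I$ for a favorite. All levels $A=2^{1-g}x$ with $0\le g\le\lceil2\log_2k\rceil$ lie in $\mathcal A\cap\mathcal A^*$. For $g=0$, the number $a=Ak/\ell$ is at least $2\alpha_p$. For the largest $g$, it is at most $4\alpha_{p'}$, because $x\le(k+1)\alpha_{p'}$. Each increase of $g$ halves $a$, so some level satisfies
$$2\alpha_p\le a\le4\alpha_{p'}.$$

Let $X$ consist of the first $p$ candidates of $T\setminus W$. Every member of $T\setminus(W\cup X)$ has $\alpha$-value at most $a/2$, and at least $p'$ members of $X$ have $\alpha$-value at least $a/4$. Lemma 4 gives
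$$\mathbb E_Su_i(W\cup X)\ge\alpha(T)+\sum_{c\in X}\min\big(\alpha(c),a/2\big)-\Delta a\ge\alpha(T)+\Big(\frac{p'}4-\Delta\Big)a.$$
For large $K$, we have $p'\ge4\Delta$. Some voter in $S$ then reaches $\alpha(T)$, a contradiction. ∎

## 5 The Limits of Selection with Risk

An expected loss of order $\sqrt k$ is known to be unavoidable for one decision maker [Kleinberg, 2005]; see Mahdian et al. [2026, Theorem A.3] for a proof. We apply the familiar indistinguishability argument to many instances at once, which makes the success probability itself vanish.

**Theorem 2.** *Let $k,B\ge2$ and $p\ge1$ be integers. For every randomized online rule that returns feasible committees, there is a one-voter election with scores in $\{0,\dots,B\}$ on which, in random order, the rule satisfies EJR up to $p$ candidates with probability at most*
$$\frac2B+\frac{32B^2p}{\sqrt k}.$$
*For $p\le\sqrt k$, a suitable choice of $B$ makes this bound $O((p/\sqrt k)^{1/3})$.*

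*Proof.* Assume $32B^2p<\sqrt k$, as otherwise the bound is trivial. Put $q=16Bp$, so that $Bq\le k/2$. For $j=0,\dots,B-1$, election $E_j$ contains:

- $k-jq$ candidates of score $B$;
- $q$ candidates of each score $1,\dots,B-1$;
- $k+jq$ candidates of score $0$.

These elections have the same number $m$ of candidates. Assign candidate names at random, so that only scores carry information. A bound on the average over names implies the same bound for some fixed naming.

In $E_j$, the set $T$ of candidates with score at least $B-j$ has size $k$, and the voter is $(u,T)$-cohesive. Success therefore requires $u(T)-u(W)\le Bp$. Since $|W|\le k$, comparing each score with $B-j-\frac12$ gives $u(T)-u(W)\ge|T\triangle W|/2$. So success requires $|T\triangle W|\le2Bp$.

Observe the scores and decisions in a prefix of independent random length $\mathrm{Bin}(m,1/2)$. Each candidate belongs to this prefix independently with probability $1/2$. Call the observation *$j$-correct* if at most $2Bp$ decisions disagree with hiring exactly the scores at least $B-j$. Success in $E_j$ implies $j$-correctness.

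If each score $1,\dots,B-1$ occurs more than $4Bp=q/4$ times, the observation is $j$-correct for at most one $j$. By Hoeffding's inequality, this condition fails with probability at most $Be^{-q/8}\le Be^{-2B}$. Consequently,
$$\sum_j\Pr_{E_0}[j\text{-correct}]\le1+B^2e^{-2B}\le2,$$
and some $j$ has $\Pr_{E_0}[j\text{-correct}]\le2/B$.

The score counts in the prefix are independent binomials. Given these counts, the observation has the same law in every $E_j$. The total variation distance between $\mathrm{Bin}(N,1/2)$ and $\mathrm{Bin}(N+1,1/2)$ is half the largest point probability of the former. For $N\ge k/2$, this is at most $1/\sqrt k$. The observations in $E_0$ and $E_j$ are thus within distance $2jq/\sqrt k\le32B^2p/\sqrt k$, which proves the bound.

For the last claim, take $B=\max\{2,\lceil(\sqrt k/p)^{1/3}\rceil\}$. ∎

## 6 Concluding Discussion

For arbitrary cardinal ballots in random order, EJR up to $p$ candidates has a threshold at $p=k^{1/2+o(1)}$. Success with probability $1-1/k$ is possible at $p=O(\sqrt k\log^3k)$, while the best worst-case probability tends to zero for $p=o(\sqrt k)$. Up to logarithmic factors, a whole electorate is therefore no harder to serve than a single decision maker.

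Our positive result is asymptotic. We have not optimized $K$, and Theorem 1 is informative only for large committees. Like any guarantee of EJR up to $p$ candidates, it promises nothing to groups entitled to at most $p$ seats. It also uses the freedom in Definition 1 to add a candidate outside $T$, in the proof of (9).

Three questions remain open: whether the logarithmic factors can be removed, whether the added candidates can always be taken from $T$, and whether a similar bound holds when candidates have different costs.
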